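# Resequencing and the optimal depth for comparing cell populations in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many reads are needed to compare two populations of cells, if chosen cells can be sequenced again? We study populations on an unknown set of known Assouad dimension at most $k$, with the Euclidean ground metric and any number of genes. For $k\ge4$, we consider estimating their 1-Wasserstein distance up to a sufficiently large constant factor and an additive error. With $n$ cells, $m$ reads and $R$ rounds of sequencing, the optimal additive error is
$$n^{-1/k}+m^{-1/(k+\gamma_R)},\qquad \gamma_R=\frac{k-2}{(k/2)^R-1}.$$
One round gives the rate $m^{-1/(k+2)}$ of Kim, Kubal and Schiebinger. With $O(\log\log m)$ rounds, $m$ reads do as well as $m$ noiseless cells. For testing equality with unlimited rounds and any $k\ge1$, the minimax separation is $n^{-1/2}+n^{-3/(2k)}+(n^2m)^{-1/(2k+2)}$. At $n=m$, this is polynomially smaller than the separation of every one-round design. All rates hold up to powers of $\log m$. The lower bounds require an integer $k$ and at least $2k$ genes.

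## 1. Introduction

Single-cell RNA sequencing observes a population through two layers of sampling. Cells are drawn from the population, and the expression profile of each cell is then seen through finitely many reads. Under a fixed read budget, the two layers compete.

Kim, Kubal and Schiebinger [16] quantified this competition in Wasserstein distance. For a population of intrinsic dimension $k$, spreading $m$ reads over $n\sim m^{k/(k+2)}$ cells brings the noisy empirical distribution within order $m^{-1/(k+2)}$ of the truth. In other words, resolution $\varepsilon$ costs $\varepsilon^{-k}$ cells and $\varepsilon^{-2}$ reads per cell. They ask how the optimal depth changes for other inference tasks, and suggest that some tasks need fewer reads per cell.

Many experiments are run to make a comparison, such as treatment against control or one time point against the next. Moreover, the reads need not all be spent at once. Barcodes allow chosen cells of a pooled library to be enriched and sequenced again [20, 21]. This raises a design question: how should reads be allocated for a comparison, when later rounds may depend on earlier ones?

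We show that, for measuring the size of a difference up to a constant factor, resequencing can remove the factor $\varepsilon^{-2}$. Fine-scale differences can be measured in a few small, randomly chosen regions of expression space. Most cells must still be examined to find those that lie in these regions, but the examination is cheap. A cell at distance $\rho$ from a region can be dismissed after about $\rho^{-2}$ reads, and on average only a fraction $\rho^k$ of the cells are that close. For $k>2$, the average cost per cell is therefore small.

### 1.1. Setup and contributions

There are $d$ genes. A cell has a profile $X$ in the simplex $\Delta_{(d-1)}$, and each read of that cell independently shows gene $g$ with probability $X_g$. Two populations are probability measures $\mu,\nu$ on $\Delta_{(d-1)}$, and cells are drawn from them independently. We write $W=W_1(\mu,\nu)$ for their Wasserstein distance with the Euclidean ground metric.

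A *design* proceeds in rounds. In each round, it uses the earlier reads and its own randomness to recruit new cells from either population and to assign numbers of reads to new and old cells. An $(n,m,R)$-design uses at most $n$ cells, $m$ reads and $R$ rounds on every run. We take $3\le n\le m$ and allow $R=\infty$. The sampling scheme of [16], with cell weights independent of the profiles, has $R=1$.

We ask two questions.

- **(I)** How accurately can an $(n,m,R)$-design measure $W$?
- **(II)** How small a value of $W$ can it distinguish from zero?

Theorems 2.3 and 2.4 answer (I) for every $R$ when $k\ge4$, for estimation up to a constant factor and an additive error. Theorems 2.6 and 2.7 answer (II) for $R=\infty$, and show that one round is polynomially worse. The upper bounds do not depend on $d$ and do not require knowing the supports. They match the lower bounds up to logarithms when $k$ is an integer and $d\ge2k$.

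### 1.2. Comparison to related work

The analyses of sequencing depth in [16, 24] concern a single population and a single round. For noiseless samples, Wasserstein two-sample testing was studied by Do Ba et al. [9], and estimation of the distance in [15, 19]. The terms $n^{-1/k}$ and $n^{-1/2}+n^{-3/(2k)}$ below are the familiar noiseless rates.

The closest work under a measurement budget concerns populations of coins, which is the case $d=2$. Kania, Wasserman and Balakrishnan [14] study Wasserstein tests with a given number of tosses. Liu [18] shows that the optimal rate for estimating the mixing law is $m^{-1/3}$, and that adaptivity does not improve it. Dewasurendra [7], whose paper we know through the account in [18], proves a hierarchy in the number of rounds for goodness-of-fit testing, with a doubly logarithmic threshold. Lee and Valiant [17] use adaptivity to estimate the fraction of biased coins. The related huge object model [1, 11] counts both samples and adaptive queries to them. To our knowledge, the two-population rates with several rounds in general dimension are new.

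Our proofs borrow several ideas.

- Splitting a transport cost into local problems and sampling among them is due to Indyk [13].
- Discarding distant points after few measurements is a standard bandit idea, applied to single-cell data in [2].
- The multiscale reduction to discrete testing follows [9], and we allocate probes by Levin's method (see [10]).
- The lower bounds use dithered quantization [12], moment matching as in [4, 18], and masking by heavy atoms as in [3, 22].

### 1.3. Organization

Section 2 states the assumption and the theorems. Section 3 contains the proofs. Section 4 discusses limitations and open problems.

## 2. Main results

### 2.1. Preliminaries

Fix known constants $k\ge1$ and $A\ge3^k$.

**Assumption 2.1.** Let $S=\operatorname{supp}\mu\cup\operatorname{supp}\nu$. For all $0<r\le\rho$, every $r$-separated subset of $S$ of diameter at most $\rho$ has at most $A(\rho/r)^k$ points.

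This bounds the Assouad dimension of $S$ by $k$. It holds for subsets of a $k$-dimensional affine space and, with suitable $A$, for finite unions of compact smooth manifolds of dimension at most $k$. No density is assumed. It is stronger than the Wasserstein dimension condition of [16], because it also controls small neighbourhoods.

**Definition 2.2.** Fix $\kappa\ge1$. Let $\varepsilon^{\rm est}_R(n,m)$ be the infimum of those $\varepsilon$ for which some $(n,m,R)$-design and estimator $\widehat W$ satisfy
$$\mathbb P\big(W/\kappa-\varepsilon\le\widehat W\le\kappa W+\varepsilon\big)\ge 2/3$$
for every pair obeying Assumption 2.1. Let $\varepsilon^{\rm test}_R(n,m)$ be the infimum of those $\varepsilon$ for which some $(n,m,R)$-design and test distinguish $\mu=\nu$ from $W\ge\varepsilon$, with error probability at most $1/3$ for every such pair.

We write $a\lesssim b$ if $a\le C(\log m)^Cb$, and $a\approx b$ if also $b\lesssim a$. The letters $C,c$ denote positive constants with no logarithmic factor. In upper bounds they depend only on $k$ and $A$. In lower bounds they may also depend on $R$ and $\kappa$.

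We use the following published result.

**Closeness testing** ([5]; see also [8, Proposition 2.10]). For two unknown distributions on at most $K$ points, $C(K^{2/3}\theta^{-4/3}+K^{1/2}\theta^{-2})$ samples from each suffice to distinguish equality from total variation distance at least $\theta$, with probability at least $2/3$.

The points need not be known beforehand, since each new value can be given a uniformly random unused name in $\{1,\dots,K\}$. A majority vote over $C\log m$ repetitions reduces the error probability to $m^{-10}$.

### 2.2. Theorems

Put
$$b_l=\sum_{i=0}^{l-1}(k/2)^i,\qquad \gamma_R=\frac2{b_R},\qquad\gamma_\infty=0.$$
Thus $\gamma_1=2$ and $\gamma_2=4/(k+2)$. The first two theorems answer question (I).

**Theorem 2.3.** Let $k\ge4$. There is $\kappa_0=\kappa_0(k,A)$ such that, for $\kappa\ge\kappa_0$, every $d$ and every $1\le R\le\infty$,
$$\varepsilon^{\rm est}_R(n,m)\lesssim n^{-1/k}+m^{-1/(k+\gamma_R)}.$$
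In particular, $\varepsilon^{\rm est}_R(n,m)\lesssim n^{-1/k}$ once $R\ge\lceil\log_2\log m\rceil+2$.

**Theorem 2.4.** Let $k\ge4$ be an integer and $d\ge2k$. For every fixed $\kappa\ge1$ and fixed $1\le R\le\infty$,
$$\varepsilon^{\rm est}_R(n,m)\gtrsim n^{-1/k}+m^{-1/(k+\gamma_R)}.$$
The bound $n^{-1/k}$ holds even if the profiles of all recruited cells are revealed.

Together they give the optimal allocation.

**Corollary 2.5.** Under the conditions of both theorems, the best additive error with $m$ reads and $R$ rounds is $\approx m^{-1/(k+\gamma_R)}$. Up to logarithms, the least number of cells that attains it is
$$n= m^{k/(k+\gamma_R)}.$$

For $R=1$, this is the allocation of [16]. So unequal depths and better estimators cannot improve their exponent in one round, even if only the order of magnitude of $W$ is wanted. A second round changes the exponent. The intrinsic dimensions estimated from real data in [16] range from about 7 to 10. For $k=10$, the costs of additive error $\varepsilon$ are as follows, up to logarithms.

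| Rounds | 1 | 2 | 3 | unlimited |
|---|---|---|---|---|
| Total reads | $\varepsilon^{-12}$ | $\varepsilon^{-10-1/3}$ | $\varepsilon^{-10-2/31}$ | $\varepsilon^{-10}$ |
| Average reads per cell | $\varepsilon^{-2}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-2/31}$ | $1$ |

The next two theorems answer question (II).

**Theorem 2.6.** For every $k\ge1$ and every $d$,
$$\varepsilon^{\rm test}_\infty(n,m)\lesssim n^{-1/2}+n^{-3/(2k)}+(n^2m)^{-1/(2k+2)}.$$

**Theorem 2.7.** Let $k\ge1$ be an integer and $d\ge2k$. Then
$$\varepsilon^{\rm test}_\infty(n,m)\gtrsim n^{-1/2}+n^{-3/(2k)}+(n^2m)^{-1/(2k+2)}.\tag{2.1}$$
For comparison, one-round designs satisfy, for every $n$,
$$\varepsilon^{\rm test}_1(n,m)\gtrsim m^{-(3k+4)/(2(k+2)^2)}.\tag{2.2}$$

Under the conditions of Theorem 2.7, the best separation with $m$ reads is therefore $\approx m^{-\min\{1/2,\,3/(2k+2)\}}$. This is polynomially smaller than (2.2) for every $k$. Attaining it requires $n\approx m$, so an optimal test spends only polylogarithmically many reads per cell on average. For $k\le2$ it matches the noiseless rate, while for $k>2$ a polynomial cost of sequencing noise remains.

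**Remark 2.8.** If every profile has at most $s_0$ nonzero entries, any $\ell_q$ distance on $S$ is within a factor $\sqrt{2s_0}$ of the Euclidean distance. For $s_0\ge 2k$, the theorems thus hold for all the ground metrics of [16], with $\kappa_0$ and the other constants also depending on $s_0$.

## 3. Proofs

We assume that $m$ is large. For bounded $m$, the upper bounds follow from $W\le\sqrt2$, and the lower bounds follow from the two-point example in Section 3.2.

For each upper bound, we take arbitrary reals $1\le n'\le m'\le m$ and attain the stated rate at $(n',m')$ with probability at least $0.9$. Conditionally on the good events described below, the procedure uses $\lesssim n'$ cells and $\lesssim m'$ reads in expectation.

This suffices. Take $(n',m')=(n,m)/\Lambda$ with $\Lambda=C(\log m)^C$ large, and abort before any round that would exceed a budget. By Markov's inequality, this loses probability at most $0.02$. If $n<\Lambda$, the claimed bounds are trivial.

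### 3.1. Proof of Theorem 2.3

We first remove the dependence on $d$ by a Johnson–Lindenstrauss projection. On $\mathbb R^D$, write $|y|=D^{-1}\|y\|_1$.

**Lemma 3.1.** Let $i_0=\lceil4\log_2m\rceil$ and $D=C_1i_0$, where $C_1$ is a large integer. Let $G$ be a $D\times d$ matrix of independent fair signs. With probability at least $1-2m^{-4}$, all $x,x'\in S$ satisfy
$$\tfrac14\|x-x'\|_2-Cm^{-4}\le|Gx-Gx'|\le2\|x-x'\|_2+Cm^{-4}.$$

*Proof.* For a unit vector $u$, the variable $|Gu|$ is an average of $D$ independent sub-Gaussian variables with mean in $[3^{-1/2},1]$. It deviates from its mean by more than $t$ with probability at most $2e^{-cDt^2}$.

Let $S_i$ be a maximal $2^{-i}$-separated subset of $S$, which has at most $A2^{k(i+1)}$ points. For each $i\ge i_0$, apply the deviation bound with $t=\frac14\sqrt{i/i_0}$ to all normalized differences of points in $S_i\cup S_{i+1}$. For large $C_1$, the failure probability at level $i$ is at most $2^{-i}$.

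If no level fails, the claim holds on $S_{i_0}$. For $x\in S$, let $x_i$ be a nearest point of $S_i$. Then
$$|Gx-Gx_{i_0}|\le\sum_{i\ge i_0}2\sqrt{i/i_0}\;2^{1-i}\le C2^{-i_0},$$
which extends the claim to $S$. ∎

Fix such a $G$. The set $\overline S=GS\subset[-1,1]^D$ satisfies Assumption 2.1 in the norm $|\cdot|$ for $r\ge m^{-3}$, with a constant $C$ in place of $A$. Let $\overline W$ be the Wasserstein distance between the projected populations in this norm. Projecting and lifting optimal couplings gives
$$W/4-m^{-3}\le\overline W\le2W+m^{-3}.\tag{3.1}$$
Here and in Section 3.3, $X$ denotes the projected profile, and distances refer to $|\cdot|$.

Each cell is recruited by drawing a fair sign $\tau$, then sampling from $\mu$ if $\tau=1$ and from $\nu$ otherwise. By Kantorovich duality, $\overline W=2\sup_f\mathbb E[\tau f(X)]$. All suprema over $f$ run over 1-Lipschitz functions.

For $r\in[1/m,1]$, an *$r$-estimate* $Y$ of a cell is formed as follows. For each coordinate $a$, take $\lceil CD^3r^{-2}\rceil$ fresh reads and average $G_{ag}$ over the genes $g$ they show. This uses $\lesssim r^{-2}$ reads. By Hoeffding's inequality,
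$$\|Y-X\|_\infty\le r/(4D+4)\le r/8\tag{3.2}$$
except with probability $m^{-20}$.

We analyze the ideal experiment in which an estimate violating (3.2) is replaced by $X$. At most $m$ estimates are ever formed, so the real and ideal experiments agree with probability at least $1-m^{-19}$. Coupling the signs monotonically in each coordinate shows that the $r$-estimates of two profiles $x,x'$ can be coupled with
$$\mathbb E|Y-Y'|\le|x-x'|+4m^{-20}.\tag{3.3}$$

A *label at scale $s$* is a variable $Z\in\mathcal Z\cup\{*\}$, computed from an $s$-estimate and independent randomness, with two properties:

1. $|Z-X|\le4s$ whenever $Z\neq*$.
2. The set $\mathcal Z\subset\mathbb R^D$ lies within $4s$ of $\overline S$, and has $\lesssim(\rho/s)^k$ points in each ball of radius $\rho\ge s$.

Write $p(z)=\mathbb P(Z=z)$. Fix scales $1=\rho_0\ge\rho_1\ge\dots\ge\rho_q=s$. To *screen* a new cell for $z\in\mathcal Z$, form $\rho_l$-estimates $Y_l$ for $l=1,\dots,q$ in turn. Drop the cell at the first $l<q$ with $|Y_l-z|>5\rho_l$. If it is never dropped, compute $Z$ from $Y_q$ and accept the cell if $Z=z$.

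**Lemma 3.2.** A screened cell is accepted with probability $p(z)$. Given acceptance, $(\tau,X)$ has its conditional law given $Z=z$. The expected number $c(z)$ of reads spent on a screened cell satisfies
$$\sum_{z\in\mathcal Z}c(z)\lesssim s^{-k}\sum_{l=1}^q\rho_{l-1}^k\rho_l^{-2}.$$

*Proof.* Imagine forming all the estimates and the label in advance. If $Z=z$, then $|Y_l-z|\le\rho_l+4s\le5\rho_l$ for all $l$. So dropping never changes the outcome, which proves the first two claims.

Stage $l$ is reached only if $|X-z|\le6\rho_{l-1}$. For each $X$, this holds for $\lesssim(\rho_{l-1}/s)^k$ points $z$. The stage costs $\lesssim\rho_l^{-2}$ reads. Summing over $l$ proves the last claim. ∎

We also need the usual multiscale bound for empirical measures, as in [23].

**Lemma 3.3.** Let $k\ge4$ and $0<\theta\le\rho$. Suppose that $H$ lies within $C\rho$ of a point $z$, and is covered by $C(\rho/r)^k$ balls of radius $r$ for each $r\in[\theta,\rho]$. For i.i.d. pairs $(\tau_i,P_i)\in\{\pm1\}\times H$,
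$$\mathbb E\sup_{f(z)=0}\Big|\frac1N\sum_{i=1}^N\tau_if(P_i)-\mathbb E[\tau_1f(P_1)]\Big|\le C\theta+C\theta\sqrt{(\rho/\theta)^k/N}.$$
The first term can be omitted if $H$ has at most $C(\rho/\theta)^k$ points.

*Proof.* Move each point successively to a nearest point in nets of scales $\theta,2\theta,4\theta,\dots$, and finally to $z$. The first move contributes $C\theta$, and is unnecessary if $H$ itself serves as the finest net.

The move out of the net of scale $r$ changes $f$ by at most $Cr$. The change depends only on the current net point, which has $C(\rho/r)^k$ possible values. By Cauchy–Schwarz, this move contributes at most $Cr\sqrt{(\rho/r)^k/N}$. These terms decrease geometrically as $r$ doubles. ∎

*Proof of Theorem 2.3.* For $R_0=\lceil\log_2\log m\rceil+2$ we have $\gamma_{R_0}\le1/\log m$, and hence $m^{-1/(k+\gamma_{R_0})}\le em^{-1/k}$. We may therefore assume $R\le R_0$. Put
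$$\varepsilon=\max\{n'^{-1/k},\,m'^{-1/(k+\gamma_R)}\}.$$
We may use $\lesssim\varepsilon^{-k}$ cells and $\lesssim\varepsilon^{-k-\gamma_R}$ reads.

If $R=1$, form $\varepsilon$-estimates of $\lceil\varepsilon^{-k}\rceil$ cells. By Lemma 3.3, the plug-in value estimates $\overline W$ with expected error $C\varepsilon$. This is the argument of [16].

Now let $R\ge2$. Set $\rho_l=\varepsilon^{b_l/b_R}$ for $0\le l\le R$, and $s=\rho_{R-1}$. The recursion $b_l=1+\frac k2b_{l-1}$ gives
$$\rho_{l-1}^k\rho_l^{-2}=\varepsilon^{-\gamma_R}\quad(1\le l\le R),\qquad s\ge\varepsilon^{2/k}\ge\sqrt\varepsilon.\tag{3.4}$$

*Step 1: labels.* Let $N_0=\lceil Cs^{2-k}\varepsilon^{-2}\log m\rceil$, which is at least $Cs^{-k}\varepsilon^{-1}\log m$. Form $s$-estimates of $N_0$ pilot cells, and let $\mathcal Z$ be a maximal $s$-separated subset of them. Its points lie within $s/8$ of $\overline S$. So any ball of radius $\rho\ge s$ contains at most $C(\rho/s)^k$ of them.

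The possible $s$-estimates can be partitioned into $Cs^{-k}$ sets of diameter at most $s$. The sets missed by the pilot have expected total probability at most $Cs^{-k}/N_0$. Hence, with probability $0.99$ over the pilot, a new $s$-estimate lies farther than $2s$ from $\mathcal Z$ with probability at most $\varepsilon$. Fix such a pilot, and define
$$\phi_z(y)=(3-|y-z|/s)_+,\qquad\psi_z=\frac{\phi_z}{\max\{1,\sum_{z'}\phi_{z'}\}}.$$
Given an $s$-estimate $Y$, let $Z=z$ with probability $\psi_z(Y)$, and let $Z=*$ with the remaining probability. This is a label at scale $s$, and $\mathbb P(Z=*)\le\varepsilon$. At most $C$ of the functions $\phi_z$ are nonzero at any point, so
$$\sum_z|\psi_z(y)-\psi_z(y')|\le C|y-y'|/s.\tag{3.5}$$

*Step 2: coarse and local parts.* With the conventions $f(*)=0$ and $v(*)=0$, put
$$\Phi=\sup_{f(0)=0}\mathbb E[\tau f(Z)],\qquad v(z)=\sup_{f(z)=0}\mathbb E[\tau f(X)\mid Z=z]\in[0,4s].$$
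Writing $f(X)=f(Z)+(f(X)-f(Z))$ gives $|\overline W/2-\Phi|\le\mathbb Ev(Z)+\varepsilon$. We claim that also $\mathbb Ev(Z)\le C\overline W+\varepsilon$.

Choose a maximizer $f_z$ for each $v(z)$, and put
$$F(x)=\sum_zf_z(x)\,\mathbb E[\psi_z(Y)\mid X=x].$$
Then $\mathbb Ev(Z)=\mathbb E[\tau F(X)]$ and $|F|\le4s$. If $|x-x'|\ge s$, it follows that $|F(x)-F(x')|\le8|x-x'|$. Otherwise, use the coupling (3.3). Only points $z$ within $5s$ of $x$ contribute, so (3.5) gives
$$|F(x)-F(x')|\le|x-x'|+5s\,\mathbb E\sum_z|\psi_z(Y)-\psi_z(Y')|\le C|x-x'|+Cm^{-20}.$$
Integrating against an optimal coupling of the two populations proves the claim. Consequently,
$$\overline W/2-\varepsilon\le\Phi+\mathbb Ev(Z)\le C\overline W+C\varepsilon.\tag{3.6}$$

*Step 3: the coarse part.* Label another $N_0$ cells. Apply Lemma 3.3 with $H=\mathcal Z\cup\{0\}$, $\rho=1$ and $\theta=s$. With probability $0.99$, the empirical version $\widehat\Phi$ is within $\varepsilon$ of $\Phi$.

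By Bernstein's inequality, with probability $0.99$ the empirical label frequencies satisfy
$$|\widehat p(z)-p(z)|\le\tfrac12\big(p(z)+\varepsilon s^k\big)\quad\text{for all }z\in\mathcal Z.$$
Condition on these events. Call $z\in\mathcal Z$ *usable* if $\widehat p(z)\ge\varepsilon s^k$. For usable $z$, the ratio $\widehat p(z)/p(z)$ lies in $[1/3,3]$. Every other $z\in\mathcal Z$ has $p(z)\le3\varepsilon s^k$. Let $v^\circ$ equal $v$ on usable labels and zero elsewhere. Then $|\mathbb Ev^\circ(Z)-\mathbb Ev(Z)|\le C\varepsilon$.

*Step 4: the local part.* Let $\theta$ range over the numbers $s,s/2,s/4,\dots$ that are at least $\varepsilon$. For each $\theta$, label $\lceil C(\theta/\varepsilon)\log m\rceil$ new cells, called *probes*, and put $N_\theta=\lceil C(s/\theta)^k\log m\rceil$.

For each probe with a usable label $z$, screen $\lceil6N_\theta/\widehat p(z)\rceil$ new cells for $z$ at the scales $\rho_1,\dots,\rho_{R-1}$. At least $N_\theta$ are accepted, except with probability $m^{-10}$. Form $\theta$-estimates of the first $N_\theta$ accepted cells and split them into $C\log m$ groups. Compute the plug-in value of $v(z)$ in each group, and take the median.

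By (3.2) and Lemma 3.3, with $\rho=s$ and finest scale $c\theta$, each group has error at most $\theta/2$ with probability at least $3/4$. The median therefore has this accuracy except with probability $m^{-10}$. Flag the probe if the median is at least $\theta$. All other probes stay unflagged. The probability $\pi_\theta$ of a flag satisfies
$$\mathbb P(v^\circ(Z)\ge3\theta/2)-2m^{-10}\le\pi_\theta\le\mathbb P(v^\circ(Z)\ge\theta/2)+2m^{-10}.$$
With probability $0.99$, every flagged fraction $\widehat\pi_\theta$ lies in $[\pi_\theta/2-\varepsilon/\theta,\ 2\pi_\theta+\varepsilon/\theta]$. Moreover, for every $t\in[0,4s]$,
$$\sum_\theta\theta\,\mathbf 1\{t\ge3\theta/2\}\ge t/4-\varepsilon,\qquad\sum_\theta\theta\,\mathbf 1\{t\ge\theta/2\}\le4t.$$
So $\sum_\theta\theta\widehat\pi_\theta$ lies between $\frac18\mathbb Ev(Z)$ and $8\,\mathbb Ev(Z)$, up to an additive $C\varepsilon\log m$. By (3.1) and (3.6), the estimator
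$$\widehat W=\widehat\Phi+\sum_\theta\theta\,\widehat\pi_\theta$$
satisfies $W/\kappa_0-C\varepsilon\log m\le\widehat W\le\kappa_0W+C\varepsilon\log m$.

*Step 5: cost and rounds.* The pilot, the coarse sample and the probes use $\lesssim s^{-k}\varepsilon^{-2}\le\varepsilon^{-4}\le\varepsilon^{-k}$ reads.

Summed over all probes, the numbers $N_\theta$ total $\lesssim(s/\varepsilon)^k$. A probe has label $z$ with probability $p(z)$, and then screens at most $CN_\theta/p(z)$ cells. So, for each $z$, the expected number of cells screened for $z$ is $\lesssim(s/\varepsilon)^k$. The expected total is $\lesssim\varepsilon^{-k}$.

By Lemma 3.2 and (3.4), screening uses $\lesssim\varepsilon^{-k-\gamma_R}$ reads in expectation. The final estimates use $\lesssim(s/\varepsilon)^k\varepsilon^{-2}=\varepsilon^{-k-\gamma_R}$ reads.

In round one, sequence the pilot, the coarse sample and the probes. In the same round, form $\rho_1$-estimates of a pool of cells whose size is 100 times our bound on the expected number to be screened. This costs $\lesssim\varepsilon^{-k-\gamma_R}$ reads, and the pool suffices with probability $0.99$. After round one, allot disjoint parts of the pool to the probes, without regard to the reads of the pool. Round $l\le R-1$ performs screening stage $l$, and round $R$ forms the final estimates. ∎

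### 3.2. Proof of Theorem 2.4

All our lower bounds use the profiles
$$x(y)=\tfrac1{4k}(2+y_1,\,2-y_1,\dots,2+y_k,\,2-y_k,\,0,\dots,0),\qquad y\in[0,1]^k.$$
They lie in a $k$-dimensional affine space, so Assumption 2.1 holds. With $c_k=1/(4\sqrt2k)$,
$$\|x(y)-x(y')\|_2=2c_k\|y-y'\|_2,\qquad\chi^2\big(x(y)\,\|\,x(y')\big)\le\|y-y'\|_\infty^2.\tag{3.7}$$

*A two-point example.* Let $\mu$ be uniform on $\{x(0),x(e_1)\}$. Let $\nu$ either equal $\mu$ or have weights $\frac12\pm\frac1{20\sqrt n}$. For $n$ noiseless cells, the Kullback–Leibler divergence between the two cases is at most $0.01$. Both quantities in Definition 2.2 are therefore at least $cn^{-1/2}$.

The main construction hides a sequence of digits at successive sequencing depths. Let $L=\lceil C\log m\rceil$ with $C$ large. Take integers $1=T_0\le T_1\le\dots\le T_q$, each dividing the next, and put $Q_l=T_l/T_{l-1}$. A *type* consists of digits $u_l\in(\mathbb Z/Q_l)^k$ for $l\le q$, together with a *parity* $\sigma\in\mathbb Z/2$. We call $(u_1,\dots,u_q)$ its *site*, and also write $u_{q+1}=\sigma$.

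Given a type, draw the following independently.

- For each $l\le q$, let $V_l$ be a sum of $L+1$ independent uniform vectors in $\{0,\dots,Q_l-1\}^k$, conditioned on $V_l\equiv u_l\pmod{Q_l}$.
- Let $I=\beta_0+\dots+\beta_L$ be a sum of independent fair bits, conditioned on $I\equiv\sigma\pmod2$.

The cell has profile $x(y)$, where
$$y=\sum_{l=1}^qh_lV_l+hIe_1,\qquad h_l=\frac1{(L+1)^lT_l},\qquad h=\frac{h_q}{L+2}.$$
By backward induction, the terms after $h_lV_l$ sum to a point of $[0,h_l)^k$. Hence $y\in[0,1)^k\cap h\mathbb Z^k$, and $y$ determines the type. Profiles of different types are thus at distance at least $2c_kh$. Note that $h\approx1/T_q$.

In the *digit model*, a cell shows $u_1$ once it has a read, and shows $u_{l+1}$ once it has more than $T_l^2$ reads, for $1\le l\le q$. Nothing else is observed.

**Lemma 3.4.** For populations that are mixtures of types, every design can be simulated in the digit model, with the same budgets and rounds, up to total variation error $0.01$.

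*Proof.* We first show that changing the digits after $u_l$ changes the law of the first $t=T_l^2$ reads by at most $2^{(1-L)/2}$ in total variation.

Condition on $V_1,\dots,V_l$. Then $y$ lies in a fixed cube of side $h_l\le t^{-1/2}$. Any $L$ of the $L+1$ summands of a later $V_j$, or of $I$, are independent and uniform whatever the digit. So the moments of $y$ of degree at most $L$ do not depend on the later digits.

Let $x^0$ be the profile at a corner of the cube. On the $2k$ expressed genes, put $\varphi_y(g)=x_g(y)/x^0_g-1$. This function is affine in $y$. Under $x^0$ it has mean zero and, by (3.7), second moment at most $1/t$. The density of the reads $g_1,\dots,g_t$ with respect to $(x^0)^{\otimes t}$ is
$$\sum_{J\subset\{1,\dots,t\}}\ \prod_{j\in J}\varphi_y(g_j).$$
Average over $y$ under each of the two types. Terms with different $J$ are orthogonal, and terms with $|J|\le L$ agree. The squared $L^2$ distance between the two densities is thus at most
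$$4\sum_{i>L}\binom ti t^{-i}\le4\cdot2^{1-L},$$
which gives the stated bound.

Now split the reads of a cell into segments ending at $T_1^2,\dots,T_q^2$, followed by a last segment. Generate segment $l$ from its conditional law given the earlier segments, computed with all digits after $u_l$ set to zero. This needs only the digits that the digit model shows.

For joint laws $P,P'$ of a pair $(E,E')$, the triangle inequality gives
$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid E),P'(\cdot\mid E)\big)\le2\,\mathrm{TV}(P,P').$$
Coupling the segments one at a time therefore gives error at most $2q\,2^{(1-L)/2}$ per cell. Sum this over $n$ cells from each population. ∎

We will also use an occupancy bound: a sum of independent Bernoulli variables with total mean at most 2 is at least $\ell$ with probability at most $2^\ell/\ell!$.

*Proof of Theorem 2.4.* *The priors.* Put $\alpha=1/(1000\kappa^2L^4)$. Markov's inequality for derivatives gives $\|P''\|_\infty\le L^4\|P\|_\infty$ on $[-1,1]$ for polynomials $P$ of degree at most $L$. On these polynomials, the functional
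$$P\mapsto\tfrac12\big(P(\alpha)+P(-\alpha)\big)-P(0)$$
thus has norm at most $\alpha^2L^4$. By Hahn–Banach, it is represented by a signed measure $\zeta$ on $[-1,1]$ with total mass zero and variation norm at most $\alpha^2L^4$. Normalize
$$\delta_0+\zeta^+\qquad\text{and}\qquad\tfrac12(\delta_\alpha+\delta_{-\alpha})+\zeta^-$$
to obtain probability measures $\lambda_0$ and $\lambda_1$. Their first $L$ moments agree. Also $\int|a|\,d\lambda_0\le\alpha^2L^4$ and $\lambda_1(\{\pm\alpha\})\ge1/2$.

There are $K=T_q^k$ sites, and we will have $K\ge400$. Under prior $i$, draw $a_u\sim\lambda_i$ independently for each site $u$. In both populations, the site of a cell is uniform. The parity is fair under $\mu$, and equals one with probability $(1+a_u)/2$ under $\nu$. Then
$$W=c_kh\,K^{-1}\sum_u|a_u|.$$
Indeed, the separation of types gives the lower bound, and flipping $\beta_0$ gives a coupling that attains it.

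By Markov's inequality, $W\le c_kh\alpha/(10\kappa^2)$ with probability $0.99$ under prior 0. By Chebyshev's inequality, $W\ge c_kh\alpha/4$ with probability $0.99$ under prior 1. An estimator with additive error $c_kh\alpha/(20\kappa)$ would therefore force the two laws of the data to be at total variation distance at least $0.3$. Whenever that distance is at most $0.1$, we conclude that $\varepsilon_R^{\rm est}\gtrsim1/T_q$.

Call a transcript *good* if it shows at most $L$ parities at each site. Given the $a_u$, the probability of a good transcript is a polynomial of degree at most $L$ in each $a_u$. It therefore has the same probability under both priors. It remains to show that transcripts are good with probability at least $0.99$.

*The bound in $n$.* Take $q=1$ and $T_1=\max\{400,\lceil n^{1/k}\rceil\}$. Reveal the types of $n$ cells from each population. Their exact profiles can be simulated from these. By the occupancy bound, the transcript is good with probability $0.99$. This proves the bound $n^{-1/k}$, and settles the case $R=\infty$.

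*The bound in $m$.* Take $q=R$, $\varepsilon=m^{-1/(k+\gamma_R)}$ and $\rho_l=\varepsilon^{b_l/b_R}$. For $l\ge1$, let $T_l$ be the power of two in $[2^l/\rho_l,\,2^{l+1}/\rho_l)$. The identity in (3.4) gives
$$m/T_l^2\le(\rho_{l-1}/\varepsilon)^k\le(T_R/T_{l-1})^k,\qquad1\le l\le R.\tag{3.8}$$

By Lemma 3.4, we may work in the digit model. Say that a cell *crosses in round $l$* if $l$ is the first index for which it has more than $T_l^2$ reads after round $l$. Every cell that shows its parity crosses in some round.

Condition on the history before round $l$ and on the allocation for that round. The cells that cross in round $l$ are then determined, and there are at most $m/T_l^2$ of them. None has yet shown any of $u_l,\dots,u_R$, so these digits are independent and uniform. Each of these cells lies at a given site with probability at most $(T_{l-1}/T_R)^k$.

By (3.8), their number at that site has mean at most one. Apply the occupancy bound and take a union bound over the $K\le Cm$ sites and the $R$ rounds. With probability $0.99$, no site receives more than $L/R$ crossing cells in any round. The transcript is then good. ∎

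### 3.3. Proof of Theorem 2.6

We use the projection and estimates of Section 3.1. The test cannot afford to learn a fine net, so it needs labels that are fixed in advance. We obtain them from the shifted grids of Chan [6].

For $0\le i\le D$, tile $\mathbb R^D$ by cubes with vertices in $r\big(\mathbb Z^D+\frac i{D+1}(1,\dots,1)\big)$. Given $y$, take the first tiling in which $y$ is at $\ell_\infty$ distance at least $r/(2D+2)$ from every cube boundary. Such a tiling exists, because each coordinate of $y$ rules out at most one $i$. The *grid label* of a cell at scale $r$ is the centre of the resulting cube, where $y$ is an $r$-estimate of the cell.

**Lemma 3.5.** The grid label $Z$ is a label at scale $r$, and $|Z-X|\le r$.

*Proof.* The distance bound follows from (3.2). The labels in a ball of radius $\rho\ge r$ therefore come from profiles in a ball of radius $2\rho$. Cover these profiles by $\lesssim(\rho/r)^k$ balls of radius $r/(8D(D+1))$.

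Since $\|\cdot\|_\infty\le D|\cdot|$, the estimates arising from one small ball have $\ell_\infty$ diameter less than $r/(D+1)$. Points assigned to different cubes of the same tiling are at least $r/(D+1)$ apart in $\ell_\infty$. Each small ball thus yields at most $D+1$ labels. ∎

*Proof of Theorem 2.6.* Put
$$\varepsilon=\max\{n'^{-1/2},\ n'^{-3/(2k)},\ (n'^2m')^{-1/(2k+2)}\}.$$

*Reduction to one scale.* For each $j\ge0$ with $2^{-j}\ge\varepsilon$, let $Z_j$ be a grid label at scale $2^{-j}$, computed from fresh reads. Put $Z_{-1}=0$. Let $\mathrm{TV}_j$ be the total variation distance between the laws of $P_j=(Z_{j-1},Z_j)$ in the two populations. Since $|Z_j-Z_{j-1}|\le3\cdot2^{-j}$, telescoping a Lipschitz function along the labels gives
$$\overline W\le4\varepsilon+6\sum_j2^{-j}\,\mathrm{TV}_j.$$
By (3.1), if $W\ge C\varepsilon\log m$, then $\mathrm{TV}_j\ge2^j\varepsilon$ for some $j$. We run the following test for every $j$, and reject if any of the tests rejects.

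*The test at one scale.* Write $r=2^{-j}$ and $\eta=\varepsilon/r$. Let $Z$ be a further grid label, at a scale $s\in[r,1]$ chosen below. Given $Z=z$, the pair $P_j$ takes $\lesssim(s/r)^k$ values, by Lemma 3.5. Put
$$g(z)=\sum_w\big|\mathbb E[\tau\mathbf 1\{P_j=w\}\mid Z=z]\big|.$$
This is the total variation distance between the conditional laws of $(\tau,P_j)$ and $(-\tau,P_j)$. Screening for $z$ produces samples from both laws. If $\mu=\nu$, then $g=0$. In general, $\mathbb Eg(Z)\ge\mathrm{TV}_j$.

For each dyadic $\theta\in[\eta/4,1]$, label $\lceil C(\theta/\eta)\log m\rceil$ probes. For each probe, screen cells for its label until enough have been accepted. Then run the closeness test for these two laws, with threshold $\theta$ and error probability $m^{-10}$. Reject if any closeness test rejects.

If $\mu=\nu$, a union bound shows that no test at any scale rejects, with probability at least $0.99$. Now suppose that $\mathrm{TV}_j\ge\eta$. Since
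$$\mathbb Eg(Z)\le\eta/2+\sum_\theta2\theta\,\mathbb P(g(Z)\ge\theta),$$
some $\theta$ has $\mathbb P(g(Z)\ge\theta)\ge c\eta/(\theta\log m)$. With probability at least $0.98$, one of its probes has $g\ge\theta$ and the corresponding test rejects.

*The cost.* The number of accepted cells is $\lesssim N(s)=N_1(s)+N_2(s)$, where
$$N_1(s)=(s/r)^{2k/3}\eta^{-4/3},\qquad N_2(s)=(s/r)^{k/2}\eta^{-2}.$$
Screen at the scales $\rho_l=\max\{2^{-l},s\}$. By Wald's identity, one acceptance for $z$ costs $1/p(z)$ cells and $c(z)/p(z)$ reads in expectation. Average over the label of the probe and apply Lemma 3.2. One acceptance then costs $\lesssim s^{-k}$ cells and $\lesssim s^{-k}+s^{-2}$ reads. Including the reads needed for $P_j$, the expected totals are
$$\lesssim s^{-k}N(s)\ \text{ cells},\qquad\lesssim s^{-k}N(s)+r^{-2}N(s)\ \text{ reads}.$$

Both $N_1(1)$ and $N_2(1)$ are monotone in $r\in[\varepsilon,1]$. Checking the endpoints shows that each is at most $\max\{\varepsilon^{-2},\varepsilon^{-2k/3}\}\le n'$. Let $s$ be the smallest number in $[r,1]$ with $s^{-k}N(s)\le2n'$. It remains to show that $r^{-2}N(s)\le2m'$.

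If $s=r$, then $r^{-2}N(s)\le2\varepsilon^{-2}\le2m'$. Otherwise $s^{-k}N(s)=2n'$, and there are two cases.

If $N_1\ge N_2$, then $s^{-k}N_1\ge n'$, and
$$n'^2\,r^{-2}N_1\le s^{-2k}r^{-2}N_1^3=r^{2-2k}\varepsilon^{-4}\le\varepsilon^{-2k-2}\le n'^2m'.$$

If $N_2\ge N_1$, then $s^{-k}N_2\ge n'$, and
$$n'\,r^{-2}N_2\le s^{-k}r^{-2}N_2^2=r^{2-k}\varepsilon^{-4}\le\max\{\varepsilon^{-4},\varepsilon^{-k-2}\}\le n'm'.$$
The last step uses $m'\ge n'\ge\varepsilon^{-2}$ and $(n'm')^2=(n'^2m')m'\ge\varepsilon^{-2k-4}$.

In both cases $r^{-2}N(s)\le2m'$. Summing over the $O(\log m)$ scales completes the proof. ∎

### 3.4. Proof of Theorem 2.7

Use the types of Section 3.2 with $q=2$. Call $u_1$ the *block* and $u_2$ the *offset*. There are $B=T_1^k$ blocks and $U=(T_2/T_1)^k$ offsets.

For each block, draw $L$ independent uniform offsets, called its *heavy offsets*. For each site $u$, draw an independent fair bit $\xi_u$. A cell from $\mu$ has a uniform block, and is equally likely to be light or heavy.

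- A *light* cell has a uniform offset. Its parity is $\xi_u$, where $u$ is its site.
- A *heavy* cell picks a uniform index in $\{1,\dots,L\}$ and takes the corresponding heavy offset. Its parity is a fresh fair bit.

Under $H_0$, set $\nu=\mu$. Under $H_1$, define $\nu$ by reversing the parities of the light cells. Then $\mathrm{TV}(\mu,\nu)=1/2$, so $W\ge c_kh\gtrsim1/T_2$.

Only two light cells at the same site can tell the hypotheses apart. The next lemma shows that heavy cells mask such coincidences.

**Lemma 3.6.** Suppose that $\delta=4L^3/U\le1/2$. Take a fixed list of cells from the two populations. The law of their blocks and offsets is the same under both hypotheses. Condition on these, and suppose that no block holds more than $L$ cells. Then, under either hypothesis:

1. the parity vectors of different blocks are independent;
2. each has density in $[1-\delta,1+\delta]$ with respect to the uniform law;
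3. each single parity is fair.

*Proof.* Only the density bound needs an argument. Fix a block. Let $\omega$ record which of its cells are light, and the index of each heavy cell. Given $\omega$, the observed offsets have probability $U^{-M(\omega)}$ if they are compatible with $\omega$, and zero otherwise. Here $M(\omega)$ is the number of light cells plus the number of distinct indices used.

Let $j(\omega)$ be the number of light cells minus the number of distinct offsets among them. Given $\omega$ and the offsets, the parities are uniform on an affine subspace of codimension $j(\omega)$. Their density is therefore $0$ or $2^{j(\omega)}$, and it equals one everywhere when $j(\omega)=0$.

Suppose that $\omega$ is compatible and $j(\omega)=j\ge1$. For each offset that holds at least two light cells, make all those cells heavy with a common unused index. Use a different index for each such offset. Enough indices are available, because the block holds at most $L$ cells. Call the result $\omega'$.

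At most $2j$ cells have changed, and $M(\omega')=M(\omega)-j$. So the posterior probability of $\omega$ is at most $(L^2/U)^j$ times that of $\omega'$. We can recover $\omega$ from $\omega'$ and the set of new indices, for which there are at most $L^j$ choices. Hence the posterior probability that $j(\omega)=j$ is at most $(L^3/U)^j$. The density thus differs from one by at most
$$\sum_{j\ge1}(2L^3/U)^j\le\delta.\qquad∎$$

In particular, the parities of one block, or any subset of them, contribute at most $8\delta^2$ to the Kullback–Leibler divergence between the hypotheses.

*Proof of (2.1).* The two-point example gives the term $n^{-1/2}$. For $k=1$, this term dominates the others, so assume $k\ge2$. Then
$$\varepsilon_0=\max\{n^{-3/(2k)},\ (n^2m)^{-1/(2k+2)}\}\le n^{-1/k}.$$
Let $T_1=\lceil n^{1/k}\rceil$. Let $T_2$ be the least multiple of $T_1$ exceeding $C_2L^3/\varepsilon_0$, with $C_2$ large. Then $\delta\le1/2$ and $1/T_2\approx\varepsilon_0$.

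Draw $n$ cells from each population in advance, to be handed to the design as it recruits them. Reveal $V_1$, $V_2$ and $\beta_1,\dots,\beta_L$ for all of them. This reveals the blocks and offsets, and gives no further information on the parities. By the occupancy bound, no block holds more than $L$ cells, with probability $0.99$. On that event, we bound the conditional divergence of the transcript in two ways.

First, revealing all parities determines all profiles. The divergence is thus at most
$$8B\delta^2\le CL^6n^3T_2^{-2k}.\tag{3.9}$$

Second, consider the reads one at a time. Each cell has position $y^0+h\beta_0e_1$, where $y^0$ is known and $\beta_0$ is a known bijective function of the parity. The likelihood of any past transcript is a product of functions of individual parities, and it is the same under both hypotheses. The posterior therefore factorizes over blocks.

By Lemma 3.6, under either hypothesis, the posterior probability that a given cell has $\beta_0=1$ is within a factor $(1+\delta)/(1-\delta)$ of its value under a uniform prior. The two posterior probabilities thus differ by at most $C\delta$, whatever the history.

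If this posterior probability is $p$, the next read of that cell has law $x(y^0+hpe_1)$, because $x(\cdot)$ is affine. By (3.7), the read contributes at most $Ch^2\delta^2$ to the divergence. The chain rule bounds the total by
$$Cmh^2\delta^2\le CL^6n^2m\,T_2^{-2k-2}.\tag{3.10}$$

For large $C_2$, at least one of (3.9) and (3.10) is at most $0.01$. By Pinsker's inequality, the two laws of the transcript are within $0.1$ in total variation. No test can then have both errors at most $1/3$, so $\varepsilon_\infty^{\rm test}\ge c_kh\gtrsim\varepsilon_0$. ∎

*Proof of (2.2).* Let $T_1=\lceil m^{1/(k+2)}\rceil$. Let $T_2$ be the least multiple of $T_1$ exceeding
$$C_2L^3m^{(3k+4)/(2(k+2)^2)}.$$
Again $\delta\le1/2$ for large $C_2$.

Condition on the allocation, which is independent of the cells, and pass to the digit model by Lemma 3.4. Cells with at most $T_1^2$ reads show only their blocks, which are independent of everything else. At most $m/T_1^2\le B$ cells show their offsets. With probability $0.99$, no block holds more than $L$ of these.

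At most $N=m/T_2^2$ cells show their parities. By Lemma 3.6, a block contributes to the divergence only if it holds at least two of them. The expected number of such blocks is at most $N^2/B$. On the good event, the expected conditional divergence is therefore at most
$$8\delta^2N^2/B\le CL^6m^2T_1^kT_2^{-2k-4}\le CL^6m^{(3k+4)/(k+2)}T_2^{-2k-4}.$$
This is at most $0.001$ for large $C_2$. Pinsker's inequality again rules out a successful test, so $\varepsilon_1^{\rm test}\gtrsim1/T_2$. ∎

## 4. Conclusion and future works

In the setting of Corollary 2.5, the number of cells needed to make the best use of $m$ reads in $R$ rounds is
$$n\approx m^{k/(k+\gamma_R)}.$$
The allocation of [16] is the first member of this family. As rounds are added, the average depth falls to a polylogarithmic number of reads, and deep sequencing is reserved for a small set of cells that lie close together.

The main open problem is the factor $\kappa_0$. We do not know whether the same rates hold for purely additive error, that is, with $\kappa=1$. We also leave open the estimation rates for $k<4$ and the testing rates for a fixed number $R\ge2$ of rounds. Our results concern comparisons, and claim no improvement for reconstructing a whole population.

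Finally, the model assumes that any cell can be resequenced at no cost beyond its reads, and that its molecules are never exhausted. We have not optimized the constants or logarithmic factors, and we report no simulations. How much of the gain survives at current budgets, with imperfect enrichment, is a question for experiment.
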